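# THE COMPLEXITY OF TOTAL VARIATION MINIMIZATION ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complete connected Riemannian manifolds on which total variation functionals over weighted graphs can be minimized efficiently. Assume $\mathsf P\neq\mathsf{NP}$. Then the minimum can be approximated in polynomial time, for every fixed accuracy and every fixed finite set of data values, if and only if the manifold is Hadamard. A single tangent plane of positive curvature makes the problem NP-hard, even for data in an arbitrarily small ball. On Hadamard manifolds that satisfy a regularity condition on the curvature, which include all symmetric ones, we give a method that reaches accuracy $\varepsilon$ for $m$ terms in $O(\sqrt m\log(m/\varepsilon))$ Newton steps, plus a curvature term that does not depend on $\varepsilon$. Strong convexity is not required. The sphere and the positive definite matrices illustrate the two cases.

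*Key words and phrases.* Riemannian manifolds, total variation, Hadamard manifolds, self-concordance, NP-hardness.

*AMS Subject Classifications:* 65K05, 90C60, 90C51, 53C20.

## 1. Introduction

We study the global minimization of nonsmooth functionals of the form

$$F(u)=\sum_{i\in V}a_i\operatorname{dist}(u_i,p_i)^r+\sum_{ij\in E}w_{ij}\operatorname{dist}(u_i,u_j),\qquad u\in M^V. \tag{1.1}$$

Here $M$ is a complete connected Riemannian manifold, $(V,E)$ is a finite graph, and the $p_i\in M$ are data. The weights are nonnegative, and $r\in\{1,2\}$ is fixed. Such functionals are used to denoise and inpaint fields of phases, directions, rotations and diffusion tensors.

Grohs and Hosseini [12] took (1.1), on a path and with $r=2$, as the test problem for their Riemannian ε-subgradient algorithm. That algorithm is designed to find stationary points. They showed that the functional is convex when $M$ is a Hadamard manifold, so that stationary points are then global minimizers, and they noted that convexity fails on spheres. Their experiments include one manifold of each kind.

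Two questions remain. The first is whether the loss of convexity is a real obstruction, since a nonconvex problem may still have a convex reformulation, in particular for data in a small ball. The second concerns the convex case. In a linear space, (1.1) is a second order cone program, and the cost of solving it grows only with the logarithm of the accuracy. One would like the same guarantee in the presence of curvature.

**Contributions.** We address both questions, beginning with the convex case.

In Section 3 we treat Hadamard manifolds that are *κ-regular* in the sense of Definition 2.1. This class contains every symmetric Hadamard manifold. Let $m=|V|+|E|$, let the data lie within distance $\Delta$ of a point $o$, and let $u^0\equiv o$. Theorem 3.6 yields a point with $F(u)-\min F\le\varepsilon F(u^0)$ after

$$O\big(\sqrt m\,(\log(m/\varepsilon)+\kappa^2\Delta^2)\big)$$

Newton steps in exact arithmetic. The constant is absolute, so the count depends neither on the weights nor on $\dim M$. Isotropic total variation is covered as well. The main tool is a third order estimate for the distance between two points that both move (Lemma 3.1).

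In Section 4 we show that the convexity theorem of [12] marks the exact limit of tractability on graphs. On every manifold that is not Hadamard, approximating $\min F$ to a certain fixed accuracy is NP-hard (Theorem 4.4). This remains true for the unweighted functional of [12] when the path is replaced by a graph of bounded degree. On weighted pixel grids, no algorithm is polynomial in the size and in $1/\varepsilon$ unless $\mathsf P=\mathsf{NP}$. Theorem 4.5 states the resulting characterization. It also shows, without any complexity assumption, that the convex relaxation by probability measures is always exact if and only if $M$ is Hadamard. Section 5 specializes the results to the two manifolds considered in [12].

**Previous Work.** Methods for manifold-valued total variation include cyclic proximal point iterations [1, 25], iterative reweighting [13], primal-dual methods [3], semismooth Newton methods [8] and convex lifting [19]. Under quadratic growth, proximal methods are known to converge linearly, at a rate that depends on the conditioning [10]. We know of no earlier global bound for (1.1) on a curved manifold that is logarithmic in $1/\varepsilon$ and free of growth assumptions. For linear spaces, see [21, 26].

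Self-concordance along geodesics was studied in [16]. Hirai, Nieuwboer and Walter [15] developed interior point methods on manifolds from a stronger, tensorial notion. They established it for the squared distance from a fixed point in symmetric Hadamard manifolds, and they found a barrier for the distance from a fixed point in hyperbolic space. Obstructions to good barriers in negative curvature are given in [7]. The edge terms of (1.1) have no fixed endpoint, and even their squares have degenerate Hessians. We use only self-concordance along geodesics.

Hardness for the circle was observed by Cremers and Strekalovskiy [6]. When the target is a finite graph, (1.1) with $r=1$ is the minimum 0-extension problem, whose tractable cases were classified by Karzanov [18] and Hirai [14]. Theorem 4.5 is a Riemannian counterpart of that classification. Proving hardness by confining variables to two-point sets is a standard strategy in valued constraint satisfaction [24]. Our task is to produce suitable sets from the geometry of $M$.

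## 2. Preliminaries

Throughout, $M$ is a complete connected smooth Riemannian manifold without boundary and of finite positive dimension; see [9] for standard facts. We write $\operatorname{dist}_S$ for the distance from a set $S$, and we give $M^N$ the product metric. The sign of the curvature tensor is chosen so that $\langle R(Y,X)X,Y\rangle$ is the sectional curvature when $X,Y$ are orthonormal.

The manifold is *Hadamard* if it is simply connected and has nonpositive sectional curvature. In that case:

- $\operatorname{dist}$ is convex and $\operatorname{dist}^2$ is smooth on $M\times M$;
- the Hessian of $\operatorname{dist}(\cdot,p)^2$ is at least twice the metric;
- the norm of a Jacobi field is convex;
- the projection onto a closed ball is nonexpansive.

Moreover, finitely supported probability measures have barycenters, and

$$\operatorname{dist}(\operatorname{bar}\mu,\operatorname{bar}\nu)\le \mathcal W_1(\mu,\nu), \tag{2.1}$$

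where $\mathcal W_1$ is the transportation distance with cost $\operatorname{dist}$; see [22, Theorem 6.3].

**Definition 2.1** (κ-regular manifold). *Let $\kappa>0$. A Hadamard manifold is κ-regular if its sectional curvature is at least $-\kappa^2$ and, for all tangent vectors $X,Y$ at a common point,*

$$|\langle(\nabla_XR)(Y,X)X,Y\rangle|\le\kappa\|X\|\,|\langle R(Y,X)X,Y\rangle|.$$

A symmetric Hadamard manifold has bounded curvature and $\nabla R=0$, so it is κ-regular for some $\kappa$. The same holds if the curvature lies between two negative constants and $\nabla R$ is bounded. Products of κ-regular manifolds are κ-regular.

**Definition 2.2** (Energy). *An energy on $M^N$ is a finite nonnegative combination of functions $\operatorname{dist}(u_i,u_j)^2$ and $\operatorname{dist}(u_i,p)^2$, where the points $p\in M$ are fixed.*

Our algorithm applies to every functional

$$F=h_0+\sum_{g=1}^m\sqrt{h_g},\qquad m\ge1, \tag{2.2}$$

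in which $h_0,\dots,h_m$ are energies. This includes (1.1). Isotropic total variation is obtained by collecting the edges that leave a pixel in one $h_g$. On a Hadamard manifold, projection shows that any closed ball containing the data also contains the components of some minimizer.

Finally, let $\alpha(G)$ be the independence number of a graph $G$ with $n$ vertices. We use the following results.

- **(C1)** For some $\gamma>0$, it is NP-hard to approximate $\alpha(G)$ within $\gamma n$ on graphs of maximum degree three [4].
- **(C2)** Computing $\alpha(G)$ is NP-hard on planar graphs of maximum degree three [11].
- **(C3)** A graph of maximum degree three with no component $K_4$ can be 3-colored in polynomial time [20].
- **(C4)** A planar graph can be represented in polynomial time as a minor of a square grid of polynomial size, for instance from a visibility representation [23].
- **(C5)** If an NP-hard problem can be solved in polynomial time with $O(\log n)$ bits of advice that depend only on the input size $n$, then $\mathsf P=\mathsf{NP}$ [17].

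## 3. A Newton Method on Hadamard Manifolds

In this section $M$ is κ-regular, except in the converse part of Proposition 3.2. For a geodesic $u(s)$ in $M^N$ we set

$$\omega:=\max_i\|u_i'(0)\|.$$

Primes on a function denote its derivatives along the geodesic at $s=0$.

### 3.1. Basic Properties.

We first compare an energy with its Euclidean model up to third order. The proof uses a principle familiar from perturbation theory: a minimizer that is correct to first order gives the minimum correctly to third order.

**Lemma 3.1.** *Let $h$ be an energy and $u(s)$ a geodesic. There exist vectors $y,z$ in a real Hilbert space, a self-adjoint operator $Q$ with $0\le Q\le\kappa^2\omega^2$, and a number $e$, such that with $q:=\langle Qy,y\rangle$,*

$$h(u(s))=\|y+sz\|^2+qs^2+\tfrac13\big(4\langle Qy,z\rangle+e\big)s^3+O(s^4),\qquad |e|\le\kappa\omega q. \tag{3.1}$$

*Proof.* The assertion is preserved under nonnegative combinations, by rescaling $y,z$ and taking direct sums. So let $h(s)=\operatorname{dist}(\beta_0(s),\beta_1(s))^2$, where $\beta_0,\beta_1$ are geodesics of speed at most $\omega$, possibly constant.

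Let $\gamma:[0,1]\to M$ be the geodesic from $\beta_0(0)$ to $\beta_1(0)$. Let $J$ be the Jacobi field along $\gamma$ with boundary values $\beta_0'(0)$ and $\beta_1'(0)$. Convexity gives $\|J\|\le\omega$. Define

$$\Gamma(s,\rho)=\exp_{\gamma(\rho)}(sJ(\rho)),\qquad \mathcal E(s)=\int_0^1\|\partial_\rho\Gamma(s,\rho)\|^2\,d\rho .$$

The curve $\Gamma(s,\cdot)$ joins $\beta_0(s)$ to $\beta_1(s)$, so $\mathcal E\ge h$.

The function $h$ is the corresponding integral for the variation of $\gamma$ through geodesics. Both variations have the field $J$ and the same boundary curves. By the first and second variation formulas, $\mathcal E-h$ and its first two derivatives vanish at $0$. Since $\mathcal E-h$ is smooth and nonnegative, its third derivative vanishes too. Hence $h=\mathcal E+O(s^4)$.

For fixed $\rho$, the field $Y=\partial_\rho\Gamma$ is a Jacobi field along the geodesic $\Gamma(\cdot,\rho)$, whose velocity $X$ has norm at most $\omega$. Thus $Y''=QY$, where $Q=-R(\cdot,X)X$, and

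$$(\|Y\|^2)''=2\|Y'\|^2+2\langle QY,Y\rangle,\qquad(\|Y\|^2)'''=8\langle QY,Y'\rangle+2\langle Q'Y,Y\rangle . \tag{3.2}$$

Definition 2.1 gives $0\le Q\le\kappa^2\omega^2$ and $|\langle Q'Y,Y\rangle|\le\kappa\omega\langle QY,Y\rangle$. Now take $y=Y|_{s=0}$ and $z=Y'|_{s=0}$ in the space of square integrable fields along $\gamma$, and integrate (3.2) over $\rho$. □

A first consequence is an inequality of the type used by Bach [2] in linear spaces. Its converse explains the form of Definition 2.1.

**Proposition 3.2.** *Every energy satisfies $|h'''|\le3\kappa\omega h''$. Conversely, if a Hadamard manifold satisfies $|h'''|\le K\omega h''$ for $h=\operatorname{dist}^2$ along all geodesics of $M\times M$, where $K>0$, then it is $K$-regular.*

*Proof.* We have $h''=2\|z\|^2+2q$ and $\|Qy\|\le\kappa\omega\sqrt q$. Hence

$$|h'''|\le\kappa\omega\,(8\sqrt q\,\|z\|+2q)\le3\kappa\omega h''.$$

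For the converse, let $\beta_\eta$ be a geodesic variation of a unit speed geodesic $\beta_0$, with Jacobi field $Y$. As $\eta\to0$, the function $\eta^{-2}\operatorname{dist}(\beta_0(s),\beta_\eta(s))^2$ converges to $\|Y(s)\|^2$, locally with all derivatives. By (3.2), all initial values $y,z$ satisfy

$$|8\langle Qy,z\rangle+2\langle Q'y,y\rangle|\le2K\big(\|z\|^2+\langle Qy,y\rangle\big).$$

The choice $z=0$ gives the bound on $\nabla R$. If $Qy=\mu y$ with $y\ne0$, the choices $z=\pm\sqrt\mu\,y$ give $\mu\le K^2/4$. □

The next lemma handles the nonsmooth terms. Its constants stay bounded as points coalesce, which is essential for total variation.

**Lemma 3.3.** *Let $h$ be an energy, $u(s)$ a geodesic, $t>\sqrt{h(u(0))}$ and $\dot t\in\mathbb R$. The function $B(s)=-\log\big((t+s\dot t)^2-h(u(s))\big)$ satisfies*

$$B''\ge(\dot t/t)^2,\qquad|B'''|\le4(B'')^{3/2}+3\kappa\omega B''.$$

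*Proof.* With the notation of Lemma 3.1, put

$$\sigma=t^2-\|y\|^2,\qquad B_0(s)=-\log\big((t+s\dot t)^2-\|y+sz\|^2\big),\qquad A=B_0''.$$

The function $B_0$ is a restriction of the usual barrier of the second order cone [21]. By the reverse Cauchy–Schwarz inequality, the argument of its logarithm factors as $\sigma(1+c_1s)(1+c_2s)$ with real $c_1,c_2$. Therefore

$$|B_0'|\le\sqrt{2A},\qquad|B_0'''|\le2A^{3/2}.$$

Set $\tilde z=z-(\dot t/t)y$. We may write $B_0=-\log(t+s\dot t)-\log\psi$, where $\psi(s)=t+s\dot t-\|y+sz\|^2/(t+s\dot t)$. Since $\psi(0)=\sigma/t$ and $\psi''=-2\|\tilde z\|^2/t$, we obtain

$$A\ge(\dot t/t)^2+2\|\tilde z\|^2/\sigma. \tag{3.3}$$

By (3.1),

$$B(s)=B_0(s)+\sigma^{-1}\big(qs^2+\tfrac16h'''s^3\big)(1+B_0's)+O(s^4).$$

With $H=2q/\sigma\ge0$, this means that

$$B''=A+H,\qquad B'''=B_0'''+3HB_0'+h'''/\sigma .$$

The first assertion follows. Next, insert $z=(\dot t/t)y+\tilde z$ into $h'''=8\langle Qy,z\rangle+2e$ and use (3.3). This gives

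$$|h'''|/\sigma\le4H\sqrt A+\kappa\omega\big(4\sqrt{AH}+H\big).$$

Consequently,

$$|B'''|\le2A^{3/2}+9H\sqrt A+3\kappa\omega(A+H).$$

When $A+H=1$, the first two terms add up to $\sqrt A(9-7A)\le6\sqrt{3/7}<4$. Homogeneity completes the proof. □

### 3.2. Descent Directions.

Fix $F$ as in (2.2) and a starting point $u^0\in M^N$. Each $\sqrt{h_g}$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. Thus

$$\Omega=\{x=(u,t)\in M^N\times\mathbb R^m:\ t_g>\sqrt{h_g(u)}\ \text{ for } g=1,\dots,m\}$$

is open and geodesically convex. For $\tau>0$ we define $\Phi_\tau=\tau c+\Psi$ on $\Omega$, where

$$c(x)=h_0(u)+\sum_gt_g,\qquad\Psi(x)=\kappa^2\operatorname{dist}(u,u^0)^2-\sum_g\log\big(t_g^2-h_g(u)\big).$$

The first term of $\Psi$ serves to absorb the factor $\kappa\omega$ in the estimates above.

**Theorem 3.4.** *The Hessian of $\Phi_\tau$ is positive definite, and $|\Phi_\tau'''|\le8(\Phi_\tau'')^{3/2}$ along every geodesic in $\Omega$.*

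*Proof.* All summands of $\Phi_\tau$ are convex, and Lemma 3.3 gives

$$\Phi_\tau''\ge2\kappa^2\sum_i\|u_i'\|^2+\sum_g(\dot t_g/t_g)^2 .$$

This proves definiteness and shows that $\kappa\omega\le(\Phi_\tau'')^{1/2}$. Apply Proposition 3.2 to the energy $\tau h_0+\kappa^2\operatorname{dist}(\cdot,u^0)^2$, and Lemma 3.3 to each logarithm. Summation yields

$$|\Phi_\tau'''|\le4(\Phi_\tau'')^{3/2}+3\kappa\omega\Phi_\tau''\le8(\Phi_\tau'')^{3/2}.\qquad\square$$

At $x\in\Omega$, the Newton direction and the Newton decrement are

$$\xi=-(\operatorname{Hess}\Phi_\tau)^{-1}\operatorname{grad}\Phi_\tau,\qquad\delta=\langle\operatorname{Hess}\Phi_\tau\,\xi,\xi\rangle^{1/2}.$$

**Lemma 3.5.** *If $\delta\le1/8$, then $\Phi_\tau(x)\le\inf_\Omega\Phi_\tau+1$. Otherwise $x^+=\exp_x(\xi/(16\delta))$ lies in $\Omega$, and $\Phi_\tau(x^+)\le\Phi_\tau(x)-1/256$.*

*Proof.* Let $\varphi$ be the restriction of $\Phi_\tau$ to a geodesic from $x$, scaled so that $\varphi''(0)=1$. By Theorem 3.4, the function $(\varphi'')^{-1/2}$ is 4-Lipschitz. As long as the geodesic stays in $\Omega$, we therefore have

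$$\varphi''(s)\ge(1+4s)^{-2}\quad(s\ge0),\qquad\varphi''(s)\le2\quad(0\le s\le1/16).$$

Suppose that $\delta\le1/8$. Then $\varphi'(s)\ge-1/8+s/(1+4s)$, which is nonnegative for $s\ge1/4$. Hence $\varphi(s)\ge\varphi(0)-1/32$. By convexity of $\Omega$, every point of $\Omega$ lies on such a geodesic.

Suppose that $\delta>1/8$, and take the initial velocity $\xi/\delta$, so that $\varphi'(0)=-\delta$. The bound $\varphi''\le2$ keeps $\varphi$ bounded, whereas $\Phi_\tau$ tends to infinity at $\partial\Omega$. So the geodesic stays in $\Omega$ up to $s=1/16$, and $\varphi(1/16)-\varphi(0)\le-1/128+1/256$. □

### 3.3. Approximation of the Minimum.

For $u\in M^N$, let $x(u,\tau)\in\Omega$ be the point with $t_g=\sqrt{h_g(u)}+2/\tau$. We assume that $F_0:=F(u^0)>0$, since otherwise $u^0$ is optimal.

---

**Algorithm 1** A path following algorithm; $u^K=\mathit{Follow}(F,u^0,\kappa,K)$.

1. Set $\theta=m^{-1/2}$, $\tau_0=1/F_0$ and $x_0=x(u^0,\tau_0)$.
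2. **For** $k=1,\dots,K$:
   - Set $\tau_k=(1+\theta)\tau_{k-1}$ and $x=x_{k-1}$.
   - **While** the decrement $\delta$ of $\Phi_{\tau_k}$ at $x$ exceeds $1/8$, replace $x$ by $\exp_x(\xi/(16\delta))$.
   - Set $x_k=x$.
3. Return the $M^N$-component $u^K$ of $x_K$.

---

By a Newton step we mean one computation of $\xi$. We bound the total decrease over all stages at once, so that the curvature is paid for only once.

**Theorem 3.6.** *Let $M$ be κ-regular and let $F$ be of the form (2.2). Let $u^*$ be a minimizer, $D=\operatorname{dist}(u^0,u^*)$ and $\Lambda=K\log(1+\theta)$. Then*

$$F(u^K)-F(u^*)\le(2\kappa^2D^2+4m\Lambda+10m)\,e^{-\Lambda}F_0, \tag{3.4}$$

*and Algorithm 1 makes at most*

$$513K+256\,m^{-1/2}\big(\kappa^2D^2+2m\Lambda+4m\big) \tag{3.5}$$

*Newton steps. In particular, for $0<\varepsilon\le1/2$, an error of at most $\varepsilon F_0$ is reached within*

$$O\Big(\sqrt m\,\log\frac{m+\kappa^2D^2}{\varepsilon}+\frac{\kappa^2D^2}{\sqrt m}\Big)$$

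*Newton steps, where the implied constant is absolute.*

*Proof.* Put $b(\tau)=2m+2m\log(\tau/2)$, which is the minimum of $\sum_g(\tau t_g-2\log t_g)$. For every $u$,

$$b(\tau)\le\inf\Phi_\tau\le\Phi_\tau(x(u,\tau))\le\tau F(u)+\kappa^2\operatorname{dist}(u,u^0)^2+b(\tau). \tag{3.6}$$

By the lower bound and Lemma 3.5, every inner loop terminates. Moreover,

$$\Phi_{\tau_k}(x_k)\le\inf\Phi_{\tau_k}+1\qquad(0\le k\le K). \tag{3.7}$$

For $k\ge1$ this is Lemma 3.5, and for $k=0$ it is (3.6) with $u=u^0$.

Write $c_k=c(x_k)$ and $\Psi_k=\Psi(x_k)$, and set $\zeta=\tau_K(c_K-F(u^*))\ge0$. Note that $\tau_KF_0=e^\Lambda$. Combining (3.7) with (3.6) for $u=u^*$ gives

$$\zeta+\Psi_K\le1+\kappa^2D^2+b(\tau_K). \tag{3.8}$$

By concavity of the logarithm, $\Psi_K\ge-2m\log(c_K/m)$. Also,

$$\frac{\tau_Kc_K}{2m}\le\frac{e^\Lambda+\zeta}{2m}\le2e^\Lambda\Big(1+\frac{\zeta}{4m}\Big).$$

Hence (3.8) implies

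$$\zeta\le1+\kappa^2D^2+2m+2m\Big(\Lambda+\log2+\frac{\zeta}{4m}\Big).$$

Thus $\zeta\le2\kappa^2D^2+4m\Lambda+10m$. Since $F(u^K)\le c_K$, this proves (3.4).

It remains to count the steps. By (3.7), $\tau_k(c_k-c_{k+1})\le\Psi_{k+1}-\Psi_k+1$. The decrease achieved in stage $k+1$ is therefore

$$(1+\theta)\tau_k(c_k-c_{k+1})-(\Psi_{k+1}-\Psi_k)\le\theta(\Psi_{k+1}-\Psi_k)+2 .$$

The sum over all stages is at most $\theta(\Psi_K-\Psi_0)+2K$. At $x_0$ we have $t_g\le3F_0$, so $\Psi_0\ge-2m\log(3F_0)$. Together with (3.8), this gives

$$\Psi_K-\Psi_0\le\kappa^2D^2+2m\Lambda+4m.$$

Each move accounts for a decrease of at least $1/256$, and each stage ends with one further computation of $\xi$. This proves (3.5). The last assertion follows from (3.4), (3.5) and $K\le2\sqrt m\,\Lambda$. □

If $u^0\equiv o$ and the data lie within distance $\Delta$ of $o$, we can choose $u^*$ with $D^2\le N\Delta^2$. This gives the bound stated in the introduction.

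## 4. The Characterization of Hadamard Manifolds

We return to (1.1) on an arbitrary manifold $M$, and write $W=\sum a_i+\sum w_{ij}$. For a finite set $Z\subset M$ and $\varepsilon>0$, consider the following problem.

> $\mathrm{TV}(Z,\varepsilon)$: given a graph, nonnegative rational weights and data $p_i\in Z$, compute a rational number within $\varepsilon W$ of $\min F$.

The data enter only as labels from a finite set. This is therefore a problem for ordinary Turing machines, and no computability assumption on $M$ is needed.

### 4.1. Two-Point Sets.

We call a geodesic segment *short* if it lies in an open strongly convex ball on which, for every $p$ in the ball, the Hessian of $\operatorname{dist}(p,\cdot)^2$ is at least the metric. Every point has such a ball around it. The distance from a short segment can be imitated with one additional variable.

**Lemma 4.1.** *Let $\sigma$ be a short segment with endpoints $a,b$, and let*

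$$e(v)=\operatorname{dist}(v,a)+\operatorname{dist}(v,b)-\operatorname{dist}(a,b).$$

*There is a constant $C$ such that, for all $T\ge C$ and $u\in M$,*

$$\operatorname{dist}_\sigma(u)-C/T\le\min_{v\in M}\big[\operatorname{dist}(u,v)+Te(v)\big]\le\operatorname{dist}_\sigma(u).$$

*Proof.* The upper bound follows by taking $v\in\sigma$ nearest to $u$. For the lower bound, let $z\in\sigma$ be nearest to $v$, and let $\delta=\operatorname{dist}(v,z)$.

Suppose that $v$ lies in the ball. The geodesic from $z$ to $v$ makes no acute angle with $\sigma$. Along it, $\operatorname{dist}(a,\cdot)^2$ thus has nonnegative initial derivative, and the Hessian bound gives

$$\operatorname{dist}(a,v)^2\ge\operatorname{dist}(a,z)^2+\delta^2/2.$$

The same holds for $b$. Hence $e(v)\ge c\delta^2$ for some constant $c>0$.

Outside the ball, $e$ is continuous and positive, and $e(v)\ge2\delta-\operatorname{dist}(a,b)$. Closed bounded sets are compact, so $e(v)\ge c\delta$ there after decreasing $c$. For $cT\ge1$ we conclude that

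$$\operatorname{dist}(u,v)+Te(v)\ge\operatorname{dist}_\sigma(u)-\delta+cT\min(\delta,\delta^2)\ge\operatorname{dist}_\sigma(u)-\frac1{4cT}.\qquad\square$$

A *penalty* is a finite nonnegative combination of distances from points and from short segments.

**Lemma 4.2.** *Suppose that $M$ is not Hadamard. Then there are two-point sets $S_k=\{b_k^0,b_k^1\}$ and penalties $\pi_k$, for $k=1,2,3$, such that*

$$\pi_k(b_k^0)=\pi_k(b_k^1),\qquad\pi_k(u)\ge\pi_k(b_k^0)+\operatorname{dist}_{S_k}(u)\quad(u\in M), \tag{4.1}$$

*and, for $k\ne l$,*

$$J_{kl}:=\operatorname{dist}(b_k^0,b_l^0)+\operatorname{dist}(b_k^1,b_l^1)-\operatorname{dist}(b_k^0,b_l^1)-\operatorname{dist}(b_k^1,b_l^0)>0. \tag{4.2}$$

*If some sectional curvature at a point $q$ is positive, all the points and segments involved can be chosen in any given neighborhood of $q$.*

*Proof.* If $\dim M=1$, then $M$ is a circle. Choose three equally spaced points $z_1,z_2,z_3$, and set $b_k^0=z_k$ and $b_k^1=z_{k+1}$ cyclically. Then $J_{kl}$ is a third of the circumference. The piecewise linear function

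$$\sum_j\operatorname{dist}(\cdot,z_j)+\operatorname{dist}(\cdot,b_k^0)+\operatorname{dist}(\cdot,b_k^1)$$

is minimal exactly on $S_k$, so a multiple of it satisfies (4.1).

Now let $\dim M\ge2$. We claim that there are a point $q$ and unit vectors $e_1,e_2,e_3\in T_qM$ with sum zero that have the following property. For each $e=e_k$ there is a function $g$, equal to the distance from a point or from a short segment, such that for every sufficiently small $\rho>0$ and some $c>0$,

$$g(\exp_q(se))\ge\ell(s)+c(\rho-|s|)\qquad(|s|\le\rho). \tag{4.3}$$

Here $\ell$ is the affine function that gives equality at $s=\pm\rho$. In proving the claim we abbreviate the left side by $g(s)$.

*Case 1: some plane $\Pi\subset T_qM$ has positive curvature.* Choose the $e_k$ in $\Pi$. Given $e=e_k$, let $\gamma:[0,\eta]\to M$ be a unit speed geodesic from $q$ with $\gamma'(0)\in\Pi$ orthogonal to $e$. Let $X$ be the parallel field along $\gamma$ with $X(0)=e$. Take $\eta$ small, and let $g$ be the distance from a short segment centered at $\gamma(\eta)$ with direction $X(\eta)$.

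The squared distance from $q$ is strongly convex along this segment and is stationary at its center. So $g(0)=\eta$, and $g(s)$ is smooth near $0$ by the implicit function theorem. For small $s$, the curve $t\mapsto\exp_{\gamma(t)}(sX(t))$ joins $\exp_q(se)$ to the segment. Its length $L(s)$ satisfies $L(s)\ge g(s)$, with equality at $0$. The second variation formula gives

$$g''(0)\le L''(0)=-\int_0^\eta\langle R(X,\gamma')\gamma',X\rangle\,dt<0 .$$

Thus $g(s)$ is strongly concave near $0$, which implies (4.3).

*Case 2: the curvature is nonpositive.* Then $M$ is not simply connected and has no conjugate points. Hence there are points $p,q$ joined by at least two minimizing geodesics. Let $g=\operatorname{dist}(\cdot,p)$. Near $q$, this function is the minimum of finitely many smooth functions, one for each minimizing geodesic. These agree at $q$ and have distinct gradients there.

Choose the $e_k$ so that none is orthogonal to the difference of two fixed such gradients. Then the left and right derivatives of $g(s)$ at $0$ satisfy $g'_->g'_+$. Where it exists, $g'(s)$ tends to $g'_\pm$ as $s\to0^\pm$. The slope of $\ell$ tends to $(g'_-+g'_+)/2$ as $\rho\to0$. For small $\rho$, the slope of $g-\ell$ is therefore at least some $c>0$ on $(-\rho,0)$ and at most $-c$ on $(0,\rho)$. This proves the claim.

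Set $b_k^0=\exp_q(-\rho e_k)$ and $b_k^1=\exp_q(\rho e_k)$. For $k\ne l$ we have $\|e_k-e_l\|=\sqrt3$ and $\|e_k+e_l\|=1$. So $J_{kl}/\rho\to2\sqrt3-2$ as $\rho\to0$. Fix $\rho$ so small that (4.2) and (4.3) hold and each segment $\sigma_k$ from $b_k^0$ to $b_k^1$ is short.

The slope of $\ell$ has modulus at most one. We cancel it by adding to $g$ a nonnegative multiple of the distance from one endpoint of $\sigma_k$. The resulting penalty $\tilde g$ is 2-Lipschitz, is constant on $S_k$, and satisfies $\tilde g\ge\tilde g(b_k^0)+c\operatorname{dist}_{S_k}$ on $\sigma_k$. Comparing $u$ with a nearest point of $\sigma_k$ shows that

$$\pi_k=c^{-1}\big(\tilde g+(2+c)\operatorname{dist}_{\sigma_k}\big)$$

satisfies (4.1). In Case 1 the whole construction can be carried out arbitrarily close to $q$. □

### 4.2. Encoding Independent Sets.

Let $Z$ consist of the points $b_k^0,b_k^1$, the points occurring in the $\pi_k$, and the endpoints of the segments occurring in the $\pi_k$. From now on, $C$ denotes constants that depend only on these choices.

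**Lemma 4.3.** *Suppose that $M$ is not Hadamard. Let $G$ be a properly 3-colored graph with $n$ vertices and maximum degree at most three, and let $T\ge C$ be an integer. Then there are a functional $F$ of the form (1.1), with data in $Z$ and $W\le CT^3n$, and a number $c_G$, with the following properties.*

1. *The graph of $F$ is obtained by attaching a tree with at most $C$ vertices to each vertex of $G$.*
2. *For each $x\in\{0,1\}^n$ there is a configuration $u(x)$ with*
$$F(u(x))=c_G-\sum_ix_i+\sum_{ij\in E(G)}x_ix_j. \tag{4.4}$$
*Its values lie in a fixed compact set, and its values at $i$ and on the tree at $i$ depend only on $x_i$.*
3. *We have $c_G-\alpha(G)-Cn/T\le\min F\le c_G-\alpha(G)$.*
4. *There is a table of $O(\log T)$ bits, independent of $G$, from which rational approximations of the weights and of $c_G$ can be computed in polynomial time. The rounding changes $c_G$, $\min F$ and each $F(u(x))$ by at most $Cn/T$.*

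*Proof.* Let $k(i)$ be the color of $i$. We encode $x_i$ by $u_i=b_{k(i)}^{x_i}$. For a vertex $i$ of color $k$, both $x_i$ and $1-x_i$ are positive multiples of distances from $u_i$ to points of $S_k$. For a neighbor $j$ of color $l$, the quantity $\operatorname{dist}(u_i,u_j)/J_{kl}$ equals $x_ix_j$ plus an affine function of $(x_i,x_j)$.

By (4.2), there is thus a nonnegative combination $H_0$ of the edge distances and of distances from points of $Z$ that equals

$$-\sum_ix_i+\sum_{ij\in E(G)}x_ix_j+\text{const}$$

on encoded configurations. Without the constant, the minimum of this expression over $x$ is $-\alpha(G)$. Indeed, if $x_i=x_j=1$ on an edge, setting $x_i=0$ does not increase it.

The function $H_0$ is $L$-Lipschitz in each variable, with $L$ independent of $G$. Put

$$H=H_0+L\sum_i\pi_{k(i)}(u_i).$$

By (4.1), moving $u_i$ to a nearest point of $S_{k(i)}$ does not increase $H$. So $H$ attains its minimum at an encoded configuration.

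Two substitutions bring $H$ into the form (1.1). First, replace each occurrence of $\operatorname{dist}_\sigma(u_i)$, where $\sigma$ has endpoints $a,b$, by

$$\operatorname{dist}(u_i,v)+T\operatorname{dist}(v,a)+T\operatorname{dist}(v,b)$$

with a new variable $v$. By Lemma 4.1, minimizing over $v$ recovers $\operatorname{dist}_\sigma(u_i)+T\operatorname{dist}(a,b)$ up to $C/T$.

Second, replace each data term $w\operatorname{dist}(v,p)$, where $v$ is any variable, by

$$w\operatorname{dist}(v,v')+A\operatorname{dist}(v',p)^r$$

with a new variable $v'$. For $r=1$ take $A=w$; minimizing over $v'$ then recovers the term exactly. For $r=2$ take $A=T^3$; the loss is at most $w^2/(4A)\le C/T$. Vertices without a data term receive $a_i=0$ and any datum in $Z$.

To define $u(x)$, place each variable from the first substitution at a point of its segment nearest to $u_i$, and each $v'$ at its datum. Properties 1–3 follow.

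For property 4, note that the nonzero weights come from a list of at most $C$ numbers in $[1/C,CT^3]$. Likewise, $c_G$ is a sum of at most $Cn$ entries from a list of at most $C$ numbers of size $O(T)$. Both lists depend only on $T$. Round the first list with relative error $T^{-2}$ and the second with absolute error $1/T$. All terms of $F$ are nonnegative and $\min F\le F(u(x))\le CTn$, so the errors are as stated. □

**Theorem 4.4.** *Suppose that $M$ is not Hadamard. There are a finite set $Z\subset M$ and numbers $\varepsilon_0,\lambda>0$ with the following properties.*

*(a) The problem $\mathrm{TV}(Z,\varepsilon_0)$ is NP-hard on graphs of bounded degree.*

*(b) Unless $\mathsf P=\mathsf{NP}$, no algorithm solves $\mathrm{TV}(Z,\varepsilon)$ on square grids with nonnegative weights in time polynomial in the input size and in $1/\varepsilon$.*

*(c) On graphs of bounded degree with data in $Z$, it is NP-hard to approximate within $\varepsilon_0|V|$ the minimum of*

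$$F_*(u)=\sum_{i\in V}\operatorname{dist}(u_i,p_i)^2+\lambda\sum_{ij\in E}\operatorname{dist}(u_i,u_j). \tag{4.5}$$

*If some sectional curvature at $q$ is positive, $Z$ can be chosen in any given neighborhood of $q$, with $\varepsilon_0$ and $\lambda$ depending on that choice.*

*Proof.* Components $K_4$ may be discarded when computing $\alpha(G)$. By (C3), we can then apply Lemma 4.3 to the graphs in (C1) and (C2).

(a) Fix $T$ so that the errors in Lemma 4.3 add up to at most $\gamma n/4$. The table is then a fixed part of the reduction. Choose $\varepsilon_0$ so that $\varepsilon_0W\le\gamma n/2$. A solution of $\mathrm{TV}(Z,\varepsilon_0)$ now determines $\alpha(G)$ within $\gamma n$, and (C1) applies.

(b) Let $G$ be planar, and take $T=O(n)$ so that the errors in Lemma 4.3 add up to less than $1/4$. The graph of $F$ is planar. By (C4), its vertices can be represented by disjoint connected sets of pixels in a grid of polynomial size, and its edges by grid edges between these sets.

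Put each data term on one pixel of its set, and each edge weight on the corresponding grid edge. Give the weight $W$ to the grid edges inside each set, and let all other weights be zero. This does not change the minimum. Indeed, replace all values on each set by the value at its data pixel. The transferred edge terms grow by at most $W$ times the sum of the distances along the inner edges, and that is exactly the amount saved.

The total weight $W'$ of the grid is polynomial in $n$. Accuracy $\varepsilon=1/(4W')$ therefore determines the integer $\alpha(G)$. An algorithm as in (b) would compute $\alpha(G)$ in polynomial time, with the table as $O(\log n)$ bits of advice. Now (C2) and (C5) give $\mathsf P=\mathsf{NP}$.

(c) Take the functional from (a) with $r=1$. Multiply it by a fixed integer so that all weights become integers, and call the result $\tilde F$. Its weights are bounded independently of $G$.

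Replace an edge of weight $w$ by $w$ paths of length two. Replace a data term of weight $a$ at $i$ by $a$ paths hanging from $i$, each with $B$ new vertices that carry the datum $p_i$. All other vertices receive arbitrary data in $Z$.

Consider one hanging path, and let $\delta$ be the least distance from the values at its new vertices to $p_i$. By the triangle inequality, the path contributes to (4.5) at least

$$\lambda\big(\operatorname{dist}(u_i,p_i)-\delta\big)+B\delta^2\ge\lambda\operatorname{dist}(u_i,p_i)-\lambda^2/(4B).$$

Conversely, extend $u(x)$ by the data on the hanging paths and by a neighboring value at each subdivision vertex. All values then lie in a fixed compact set. So there is a constant $C'$, independent of $G$, $\lambda$ and $B$, such that

$$\min\tilde F-C'n\lambda/B\le\lambda^{-1}\min F_*\le\min_x\tilde F(u(x))+C'n/\lambda .$$

Choose first $\lambda$ and then $B$ as large integers. By Lemma 4.3, $\min F_*$ then determines $\alpha(G)$ within $\gamma n/2$. The new graph has bounded degree and $O(n)$ vertices, so (c) follows after decreasing $\varepsilon_0$.

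The last assertion is inherited from Lemma 4.2. □

### 4.3. The Equivalence.

The convex relaxation of (1.1), in the spirit of [5, 19], is

$$F_{\rm rel}(\mu)=\sum_ia_i\int\operatorname{dist}(v,p_i)^r\,d\mu_i(v)+\sum_{ij\in E}w_{ij}\,\mathcal W_1(\mu_i,\mu_j),$$

where the $\mu_i$ are finitely supported probability measures on $M$. Taking point masses shows that $\inf F_{\rm rel}\le\min F$.

**Theorem 4.5.** *Let $M$ be a complete connected Riemannian manifold, and fix $r\in\{1,2\}$. The following are equivalent.*

*(i) $M$ is a Hadamard manifold.*

*(ii) $\inf F_{\rm rel}=\min F$ for all graphs, weights and data.*

*If $\mathsf P\ne\mathsf{NP}$, they are also equivalent to the following.*

*(iii) For every finite $Z\subset M$ and every $\varepsilon>0$, the problem $\mathrm{TV}(Z,\varepsilon)$ can be solved in polynomial time.*

*Proof.* Assume (i). By (2.1) and Jensen's inequality, the points $u_i=\operatorname{bar}\mu_i$ satisfy $F(u)\le F_{\rm rel}(\mu)$. This proves (ii).

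For (iii), fix a closed ball containing $Z$. It contains the components of a minimizer. Choose a finite net in the ball so fine that rounding a configuration to the net changes $F$ by at most $\varepsilon W/2$. For measures on this net, minimizing $F_{\rm rel}$ is a linear program of polynomial size. By (ii), its value lies between $\min F$ and $\min F+\varepsilon W/2$. Only finitely many distances occur in it, and they may be replaced by fixed rational approximations at a further cost of $\varepsilon W/2$.

Now suppose that (i) fails. If $\mathsf P\ne\mathsf{NP}$, then (iii) fails by Theorem 4.4. To refute (ii), apply Lemma 4.3 to a triangle $G$, so that $\min F\ge c_G-1-3C/T$.

Let $\mu$ consist of the laws of the components of $u(x)$ when each $x_i$ is a fair bit. Within a tree, couple these laws through their common bit. On each edge $ij$ of the triangle, couple them by $x_j=1-x_i$. Each term of $F(u(x))$ depends on one bit or on the two bits of one edge. Taking expectations term by term in (4.4) therefore gives $F_{\rm rel}(\mu)\le c_G-3/2$. For large $T$ this is smaller than $\min F$. □

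## 5. Examples

A symmetric space is either Hadamard, in which case Theorem 3.6 applies, or it falls under Theorem 4.4. We conclude with the two examples from [12].

### 5.1. The unit sphere $S^2$.

The concave function in Lemma 4.2 is explicit here. Let $q=(\cos\eta,0,\sin\eta)$ and $e=(0,1,0)$, and take a short arc of the equator centered at $(1,0,0)$. For small $s$, the distance from $\exp_q(se)$ to this arc is

$$g(s)=\arcsin(\sin\eta\cos s),\qquad g''(0)=-\tan\eta<0 .$$

Since $\eta>0$ may be arbitrarily small, the problem is NP-hard for data in any spherical cap. The same conclusion holds for small balls in $SO(3)$ and in the projective plane.

The hardness results do not concern signals on a path, where dynamic programming over a net gives any fixed accuracy in polynomial time. We also leave open the case of a full pixel grid with uniform weights. Theorem 4.4(b) uses varying weights, and Theorem 4.4(c) uses general graphs of bounded degree.

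### 5.2. The space of symmetric positive definite matrices.

Equip $P(n)$ with the metric $\langle A,B\rangle_X=\operatorname{tr}(X^{-1}AX^{-1}B)$. This is a symmetric Hadamard manifold with sectional curvature in $[-1/2,0]$. We may thus take $\kappa^2=1/2$ for every $n$.

The derivatives needed in Algorithm 1 have closed forms. Write $X^{-1/2}YX^{-1/2}=Ue^LU^T$, with $U$ orthogonal and $L=\operatorname{diag}(l_1,\dots,l_n)$. For tangent vectors $A$ at $X$ and $B$ at $Y$, set

$$\hat A=U^TX^{-1/2}AX^{-1/2}U,\qquad\hat B=e^{-L/2}U^TX^{-1/2}BX^{-1/2}Ue^{-L/2},$$

and let $\nu_{ij}=|l_i-l_j|/2$. In this frame the Jacobi equation is $J_{ij}''=\nu_{ij}^2J_{ij}$. For $h=\operatorname{dist}^2$, the variation formulas give

$$h'=2\sum_il_i(\hat B_{ii}-\hat A_{ii}),\qquad h''=2\sum_{i,j}\frac{\nu_{ij}}{\sinh\nu_{ij}}\Big((\hat A_{ij}^2+\hat B_{ij}^2)\cosh\nu_{ij}-2\hat A_{ij}\hat B_{ij}\Big),$$

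where $\nu/\sinh\nu$ is read as $1$ at $\nu=0$.

Consider (4.5) with any $\lambda>0$ on a path with $N\ge2$ vertices, which is the problem of [12], and start from $u^0=p$. Moving one component of a minimizer toward its datum shows that $\operatorname{dist}(u_i^*,p_i)\le\lambda$. Hence $D^2\le N\lambda^2$. By Theorem 3.6, an error of at most $\varepsilon F_*(p)$ is reached in

$$O\big(\sqrt N\,(\log(N/\varepsilon)+\lambda^2)\big)$$

Newton steps, whatever the data and the size of the matrices. After elimination of the variables $t_g$, each Newton system is block tridiagonal. It can be solved in $O(Nn^6)$ arithmetic operations.
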